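\documentclass[fleqn,preprint,12pt,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\journal{}

\begin{document}

\begin{frontmatter}

\title{A short proof of existence and block sparse recovery guarantees for Generalized Euler Square matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deterministic binary matrices are cheap to store and apply, and their recovery properties can be certified in advance. Sasmal, Jampana and Sastry proved that a Generalized Euler Square (GES) of index $n,k,t$ exists whenever $t<k$ and $k$ is smaller than every maximal prime power divisor of $n$. They deduced that the associated binary matrix recovers block $s$-sparse signals of block length $d$ for $s<\frac12(1+\frac{k}{dt})$. This paper gives a short, self-contained proof of both statements. Existence is obtained for all admissible orders at once from one interpolation step, with no composition rule and no case analysis. Recovery is obtained by completing one square, with no appeal to a general recovery theorem. The same computation extends the guarantee to $s<\frac{8k}{9dt}$.
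\end{abstract}

\end{frontmatter}

\section{Introduction}

Compressed Sensing (CS) is concerned with reconstructing a sparse vector from a small number of linear measurements. A binary measurement matrix with few ones per column makes the measurements inexpensive, and small overlaps between its columns make reconstruction possible. When the nonzero entries of the signal come in blocks, it is also useful for the columns within each block to be orthogonal.

DeVore \cite{devore} obtained binary CS matrices from polynomials over a finite field. Naidu, Jampana and Sastry \cite{naidu} reached more general row sizes through the Euler Squares of MacNeish \cite{macneish}. To increase the number of columns, Sasmal, Jampana and Sastry \cite{sjs} introduced Generalized Euler Squares (GES). Their main result has two parts. The first \cite[Theorems 7.1 and 9.5]{sjs} states that GES$(n,k,t)$ exists, in the form of an $n\times n^t$ array with prescribed intersection properties, whenever $t<k$ and $k$ is smaller than every maximal prime power divisor of $n$. The second \cite[Section 10]{sjs} states that, for $d$ dividing $n$, the resulting $nk\times n^{t+1}$ matrix splits into orthogonal blocks of $d$ columns, and that Block Orthogonal Matching Pursuit (BOMP) recovers every block $s$-sparse signal when
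\begin{equation}\label{eq:old}
s<\frac12\Big(1+\frac{k}{dt}\Big).
\end{equation}

The existence proof in \cite{sjs} counts roots of polynomials for prime power orders. It then combines two orders by a composition rule, whose verification has nine cases, and repeats both stages for the array form. A shorter classical route combines Bush's polynomial construction \cite{bush1} with the product theorem of MacNeish and Bush \cite{macneish,bush2}. See \cite{potapov} for a recent account, and \cite{frames} for a version in terms of binary matrices. This route still has two stages, and the row and column structure must be carried through the product. For recovery, \cite{sjs} invokes the theorem of Eldar, Kuppinger and B\"olcskei \cite{eldar}. The shortest proof of that theorem known to us singles out the largest block of the signal and estimates the correct and the incorrect correlations separately, using spectral norms of blocks \cite{det,benhaim}.

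The present paper contributes the following:
\begin{itemize}
\item a one-stage proof of the existence theorem, array form included, which uses no root counting, determinant, composition rule or induction;
\item a proof of the recovery guarantee through one chain of inequalities, which uses no block coherence, eigenvalue or matrix inverse;
\item the range $s<\frac{8k}{9dt}$, asymptotically $\frac{16}{9}$ times that of \eqref{eq:old}, from the same chain.
\end{itemize}
Beyond elementary linear algebra, the only fact assumed is that a field of every prime power order exists.

Several ingredients are borrowed. Polynomial evaluation is Bush's idea \cite{bush1}, and treating a composite order through a product of fields goes back to Mann \cite{mann}. Evaluation at ring elements with invertible differences is standard for Reed--Solomon codes over rings \cite{quintin}, the work closest to our Section 3. That section is an economical use of these tools and claims no new algebraic principle. In Section 5, comparing a correlation with the energy of the residual follows the analyses of OMP by Mo and Shen \cite{moshen} and Mo \cite{mo}. The factor $\frac12$ gained from nonnegative entries is familiar from eigenvalue estimates \cite{zhan,lu}, and improved guarantees for basis pursuit with binary matrices appear in \cite{lotfi}. We are not aware of an earlier source for Lemma~\ref{lem:select} or for the constant $\frac89$.

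The paper is arranged as follows. Section 2 fixes the definitions. Sections 3 and 4 construct the GES and its binary matrix respectively. Section 5 proves the recovery guarantees, and Section 6 concludes.

\section{Basics of block sparse recovery and Generalized Euler Squares}

Let $A$ be a real $m\times M$ matrix with unit norm columns. Its \emph{coherence} is the largest absolute value of an off-diagonal entry of $A^TA$. It has the \emph{Restricted Isometry Property} (RIP) of order $s$ with constant $\delta<1$ if $\big|\|Ax\|_2^2-\|x\|_2^2\big|\le\delta\|x\|_2^2$ for every $x$ with at most $s$ nonzero entries.

\subsection{Block sparse signals and BOMP}

Partition the column indices into blocks of size $d$. Write $A[\ell]$ and $x[\ell]$ for the parts of $A$ and of $x\in\mathbb R^M$ belonging to block $\ell$. The vector $x$ is \emph{block $s$-sparse} if at most $s$ of the $x[\ell]$ are nonzero. The \emph{block coherence} of $A$ is $\frac1d\max_{\ell\ne j}\|A[\ell]^TA[j]\|$, where the norm is the spectral norm.

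Given $y=Ax$, BOMP \cite{eldar} starts from $\hat x=0$. As long as $y\neq A\hat x$, it selects a block $\ell$ with the largest \emph{score} $\|A[\ell]^T(y-A\hat x)\|_2$. It then replaces $\hat x$ by a least squares solution of $A\hat x=y$ supported on the blocks selected so far. By the normal equations, these blocks have score zero at the next iteration.

\subsection{Generalized Euler Squares and their array form}

An \emph{intersection} of two $k$-tuples is a position at which they agree.

\begin{definition}[\cite{sjs}]
Let $n>k>t\ge1$ and let $R$ be a set of $n$ elements. A GES$(n,k,t)$ assigns a tuple $a(u)\in R^k$ to each cell $u=(u_0,\dots,u_t)\in R^{t+1}$ so that
\begin{itemize}
\item[(G1)] if $u$ and $v$ differ in exactly one index, then $a(u)$ and $a(v)$ have no intersection;
\item[(G2)] if $u\ne v$, then $a(u)$ and $a(v)$ have at most $t$ intersections.
\end{itemize}
\end{definition}

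In \cite{sjs} the indices and symbols are labelled by integers, and (G2) is imposed on cells differing in two or more indices. The other pairs are covered by (G1), so the two formulations agree.

The \emph{array form} of a GES is the $n\times n^t$ array having $a(u)$ in row $u_0$ and column $(u_1,\dots,u_t)$. Tuples in one column have no intersection by (G1), and any two tuples have at most $t$ by (G2). The only further property asserted in \cite[Theorem 9.5]{sjs} is the row condition:
\begin{itemize}
\item[(G3)] if $u\ne v$ and $u_0=v_0$, then $a(u)$ and $a(v)$ have at most $t-1$ intersections.
\end{itemize}

\section{Construction of GES for all admissible orders}

\begin{theorem}\label{thm:exist}
Let $n=q_1\cdots q_l$, where the $q_i$ are powers of distinct primes, and let $1\le t<k<\min_i q_i$. Then there is a GES$(n,k,t)$ satisfying (G3).
\end{theorem}

\begin{proof}
Let $R$ be the ring $\mathbb F_{q_1}\times\dots\times\mathbb F_{q_l}$. Since each $q_i>k$, we can choose $\alpha_0=0,\alpha_1,\dots,\alpha_k\in R$ so that any two differ in every component. Their differences, and in particular $\alpha_1,\dots,\alpha_k$, are then invertible. For $u\in R^{t+1}$ put
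\[
f_u(X)=u_0+u_1X+\dots+u_tX^t,\qquad a(u)=\big(f_u(\alpha_1),\dots,f_u(\alpha_k)\big).
\]
Adding $c\ne0$ to $u_j$ adds $c\alpha_r^j\ne0$ to the $r$-th entry of $a(u)$, for each $r=1,\dots,k$. This is (G1).

Let $T\subseteq\{0,\dots,k\}$ have $t+1$ elements, and consider the $R$-linear map $u\mapsto(f_u(\alpha_r))_{r\in T}$. For $r\in T$, it sends the coefficient vector of $\prod_{j\in T\setminus\{r\}}(X-\alpha_j)$ to an invertible multiple of the $r$-th standard basis vector of $R^T$. So the map is onto. Both sides have $n^{t+1}$ elements, so it is also one-to-one.

Thus, for $u\ne v$, the polynomials $f_u$ and $f_v$ agree at no more than $t$ of the points $\alpha_0,\dots,\alpha_k$. This gives (G2). If $u_0=v_0$, one of these agreements is at $\alpha_0$, which gives (G3).
\end{proof}

\begin{example}
For GES$(20,3,2)$ take $R=\mathbb F_4\times\mathbb F_5$, where $\mathbb F_4=\{0,1,\omega,\omega^2\}$, with $\alpha_1=(1,1)$, $\alpha_2=(\omega,2)$ and $\alpha_3=(\omega^2,3)$. The array has size $20\times400$. The cell of the polynomial $X+X^2$ holds the triple $\big((0,2),(1,1),(1,2)\big)$.
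\end{example}

\section{Binary matrices obtained from GES}

From here on the GES$(n,k,t)$ is arbitrary, and only (G1) and (G2) are used. Its binary matrix $\Phi$, of size $nk\times n^{t+1}$, has rows indexed by $\{1,\dots,k\}\times R$ and columns indexed by the cells. The entry in row $(r,b)$ and column $u$ is $1$ exactly when the $r$-th entry of $a(u)$ is $b$. Each column has $k$ ones, and the inner product of columns $u$ and $v$ counts the intersections of $a(u)$ and $a(v)$.

Fix a divisor $d$ of $n$ and divide the $n$ rows of the array into groups of size $d$. A \emph{block} consists of the $d$ cells lying in one group of rows and one column of the array. Put
\[
A=\frac{1}{\sqrt k}\,\Phi,\qquad \mu=\frac tk,\qquad E=A^TA-I .
\]
The matrix $E$ is symmetric with zero diagonal, and (G2) and (G1) give
\begin{equation}\label{eq:gram}
0\le E_{uv}\le\mu\ \text{ for all } u,v,\qquad E_{uv}=0\ \text{ for $u,v$ in the same block}.
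\end{equation}
The structural properties established in \cite{sjs} follow from \eqref{eq:gram} by the usual estimates. They are not needed in Section 5.

\begin{theorem}\label{thm:matrix}
The matrix $A$ consists of $n^{t+1}/d$ orthonormal blocks of size $nk\times d$. Its coherence and block coherence are at most $t/k$. For every $s<\frac kt+1$, it has the RIP of order $s$ with constant $(s-1)t/k$.
\end{theorem}

\begin{proof}
Orthonormality and the coherence bound restate \eqref{eq:gram}. For $\ell\ne j$, the $d\times d$ matrix $A[\ell]^TA[j]$ has entries in $[0,\mu]$. Its Frobenius norm, and hence its spectral norm, is therefore at most $d\mu$. Finally, if $x$ has at most $s$ nonzero entries, then
\[
\big|\|Ax\|_2^2-\|x\|_2^2\big|=|x^TEx|\le\mu\big(\|x\|_1^2-\|x\|_2^2\big)\le(s-1)\mu\|x\|_2^2 .\qedhere
\]
\end{proof}

\begin{remark}
The exact value in \cite[Theorem 10.2]{sjs} also follows. In Theorem~\ref{thm:exist} let $n$ be a prime power, $k=n-1$ and $t=1$, and suppose $d<n$. Take $u$ and $v$ from two blocks that share neither rows nor a column. Both coefficients of $f_u-f_v$ are nonzero, so it has exactly one nonzero root and $E_{uv}=1/k$. The corresponding $d\times d$ submatrix has norm $d/k$, and the block coherence equals $1/k$.
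\end{remark}

\section{Recovery of block sparse signals with GES matrices}

All entries of $E$ lie within $\mu/2$ of $\mu/2$. Hence every real vector $h$ satisfies
\begin{equation}\label{eq:half}
h^TEh=\frac\mu2\Big(\sum_u h_u\Big)^2+\sum_{u,v}\Big(E_{uv}-\frac\mu2\Big)h_uh_v\ \ge\ -\frac\mu2\|h\|_1^2 .
\end{equation}
We work under the hypothesis
\begin{equation}\label{eq:new}
s<\frac{8k}{9dt},\qquad\text{or}\qquad s=1\ \text{ and }\ dt<k .
\end{equation}
Condition \eqref{eq:old} implies \eqref{eq:new}, because it reads $(2s-1)dt<k$, and $\frac98s\le 2s-1$ for $s\ge2$.

\subsection{Selection of a correct block}

\begin{lemma}\label{lem:select}
Assume \eqref{eq:new}. Let $z\ne0$ be supported on a set $S$ of at most $s$ blocks, and put $\rho_\ell=\|A[\ell]^TAz\|_2$. Then $\max_{\ell\in S}\rho_\ell>\rho_j$ for every block $j\notin S$.
\end{lemma}

\begin{proof}
Scale $z$ so that $\sum_{\ell\in S}\|z[\ell]\|_2=1$. Choose a unit vector $w$, supported on block $j$, with $w^TA^TAz=\rho_j$. The Cauchy--Schwarz inequality gives
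\[
z^TA^TAz\le\max_{\ell\in S}\rho_\ell,\qquad \|z\|_2^2\ge\frac1s,\qquad \|z\|_1\le\sqrt d,\qquad \|w\|_1\le\sqrt d .
\]
We have $w^Tz=0$, and $w^TEw=0$ by \eqref{eq:gram}. Completing the square and applying \eqref{eq:half} with $\|z-\frac w2\|_1\le\frac32\sqrt d$, we obtain
\begin{align*}
\max_{\ell\in S}\rho_\ell-\rho_j&\ \ge\ (z-w)^T(I+E)z\\
&\ =\ \|z\|_2^2+\Big(z-\frac w2\Big)^TE\Big(z-\frac w2\Big)\ \ge\ \frac1s-\frac98\,d\mu .
\end{align*}
This is positive when $s<\frac{8k}{9dt}$. If instead $s=1$ and $dt<k$, then $z^TEz=0$ by \eqref{eq:gram}, so $(z-w)^T(I+E)z=1-w^TEz\ge1-d\mu>0$.
\end{proof}

\subsection{Guarantee for BOMP}

\begin{theorem}\label{thm:recover}
Let $A$ be the normalized matrix of a GES$(n,k,t)$, and let the block length $d$ divide $n$. If \eqref{eq:new} holds, and in particular if \eqref{eq:old} holds, then BOMP recovers every block $s$-sparse $x$ from $y=Ax$ in at most $s$ iterations.
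\end{theorem}

\begin{proof}
Let $S$ be the set of nonzero blocks of $x$. Some block lies outside $S$, since $s<k<n\le n^{t+1}/d$. Suppose that all blocks selected so far lie in $S$, and that $z=x-\hat x\neq0$. Then $z$ is supported on $S$, and the scores are the numbers $\rho_\ell$ of Lemma~\ref{lem:select}. By the lemma, the largest score is positive and is attained only in $S$. Blocks already selected have score zero, so BOMP continues and selects a new block of $S$. This can happen at most $s$ times, after which $\hat x=x$.
\end{proof}

\begin{example}
For GES$(64,63,2)$ with $d=2$, condition \eqref{eq:old} covers $s\le8$, whereas Theorem~\ref{thm:recover} covers $s\le13$.
\end{example}

\begin{remark}\label{rem:limit}
The constant $\frac89$ cannot be replaced by any number greater than $1$. By (G1), the $n$ columns of $\Phi$ coming from any one column of the array add up to the all-ones vector. Two different block $(n/d)$-sparse signals therefore have the same measurements. For $n$ prime, $k=n-1$ and $t=d=1$, no algorithm succeeds at $s=k+1$, and $k$ can be arbitrarily large.
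\end{remark}

\section{Concluding Remarks}

The existence theorem of \cite{sjs} reduces to the fact that an evaluation map between two finite sets of equal size is onto, and the row condition comes from including $0$ among the evaluation points. The recovery theorem reduces to inequality \eqref{eq:half}, applied to the single vector $z-\frac w2$. Lemma~\ref{lem:select} uses only \eqref{eq:gram}, so it holds for any matrix with orthonormal blocks whose distinct columns have inner products in $[0,t/k]$. By Remark~\ref{rem:limit}, the best constant in Theorem~\ref{thm:recover} lies between $\frac89$ and $1$. We have not determined it.

\end{document}
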